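# On the Dimension-Free Approximation Rates of Expansive Hyperbolic Deep Convolutional Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Expansive hyperbolic deep convolutional neural networks (eHDCNNs) were introduced by Ghosh, Bose and Das, whose consistency analysis rests on an approximation statement without a rate. We determine how far that statement can be improved uniformly in the input dimension $d$. The Möbius bias acts globally: for every $d$, depth $4U+1$ suffices to approximate any ReLU network with $U$ hidden units arbitrarily well, and depth $U/6$ can be necessary. A Euclidean network with filter length $s$ can need about $d/s$ layers for one unit. For the Barron class on the ball, the worst-case uniform error at depth $L$ has exact order $L^{-1/2}$, with no restriction on the parameters. On the cube, the worst-case uniform error does not decay at all. The $L^2$ error, however, is $L^{-1}$ up to logarithms, and this is optimal among networks obeying the same precision budget. Consequently, empirical risk minimization is consistent on this class in dimension almost linear in the sample size.

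## I. Introduction

A filter $w=(w_0,\dots,w_s)$ acts on $v\in\mathbb R^n$ by the expansive convolution
$$(w*v)_i=\sum_{j=0}^s w_jv_{i-j},\qquad i=1,\dots,n+s,$$
where $v$ is padded with zeros. With $\sigma(t)=\max(t,0)$, a Euclidean expansive network iterates $v\mapsto\sigma(w*v+b)$ and ends with a linear read-out. Such networks are universal approximators [3], and empirical risk minimization over them is universally consistent [2].

Ghosh, Bose and Das [1] moved this architecture to the Poincaré disc. In their eHDCNN the whole signal is one point of the disc, and the bias enters by Möbius addition. Their approximation statement [1, Lemma 19] is imported from the Euclidean case. It gives no rate, and it does not tell whether curvature increases what a network of given depth can express.

We show that it does, and by how much. Each hyperbolic layer passes a bounded number of real numbers between distant coordinates. Using this channel gives depths that are independent of the dimension. Bounding what it can carry gives matching lower bounds.

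**Contribution**

- The depth needed to reproduce $U$ ReLU units has order $U$, uniformly in $d$ and $s$ (Theorem 4).
- The dimension-free uniform error for the Barron class on the ball lies between $1/(26\sqrt L)$ and $16/\sqrt L$ (Theorem 5). For Euclidean networks it is at least $1/4$ at every depth.
- On the cube, $L^2$ error $O(L^{-1}\log^2L)$ is attained for every input distribution. Under the same precision budget, error of order $1/(L\log L)$ is unavoidable (Theorem 6).
- Empirical risk minimization is consistent on this class when $d=o(m/\log^8m)$, where $m$ is the sample size (Theorem 7).

The proofs are in the Appendix and use no result of [1].

## II. A Motivating Example

**Setup.** Consider $f(v)=\sigma((v_1-v_d)/2)$ at the four points with $v_1,v_d=\pm1$ and all other coordinates zero. It equals $1$ at one point and $0$ at the other three.

If $d\ge Ls+2$, no neuron of a Euclidean network of depth $L$ sees both $v_1$ and $v_d$. The output therefore has the form $A(v_1)+B(v_d)$. If its modulus is below $1/4$ at three of the points, it is below $3/4$ at the fourth. So it misses $f$ by at least $1/4$ somewhere, even after truncation at any level $M\ge1$. Rescaling by $1/\sqrt2$ puts the example in the unit ball.

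**Observation.** Adding a Möbius bias $p$ and then the bias $-p$ does not return the input. In curvature $-1$,
$$(u\oplus p)\oplus(-p)=\frac{(1+|p|^2)u-2\langle p,u\rangle p}{1-|p|^2}+O(|u|^2).$$
The inner product involves every coordinate of $u$. We will see that five hyperbolic layers approximate $f$ arbitrarily well, for every $d$.

## III. Related Works

### Approximation by Convolutional Networks

Zhou [3] realizes a ridge unit by factoring a long filter into about $d/(s-1)$ short ones. We reuse this factorization in Lemma 12. Yang and Zhou [4] obtain the rate $L^{-1/2-3/(2d)}$ for the Barron class in fixed dimension, and [5] treats several channels. These constructions also spend order $d/s$ layers per unit. Wang and Wu [6] show that universality requires depth linear in $d$ without downsampling and logarithmic in $d$ with it. The Euclidean half of Section II is the same receptive-field argument.

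### Hyperbolic Neural Networks

Möbius biases come from Ganea, Bécigneul and Hofmann [7], and the failure of naive right cancellation is classical [8]. Universality in [9] is obtained by conjugating a Euclidean network. The survey [10] notes that a Möbius bias interrupts this conjugation, and [11] writes the bias with input-dependent scalar coefficients. Long-range communication through normalization layers was observed in [12]. We know of no earlier dimension-free depth bounds for hyperbolic convolutional networks.

### Sampling, Bit Extraction and Communication

Approximation by sampling ridge units goes back to Maurey and Barron [13]; see also [14]. Bit extraction is due to [15]. It doubles approximation exponents in [16], and [17] stores many activations in one neuron.

Lower bounds for real-valued messages begin with Abelson [18], and the Borsuk–Ulam theorem is a standard tool for nonlinear widths [19]. Communication bounds were applied to transformers in [20]. Lemma 15 is a mean-square form of the Gap-Hamming bound [21], [22], for which we include a short proof.

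## IV. Preliminaries

We write $|\cdot|$ for the Euclidean norm, $B_d$ for the closed unit ball and $Q_d=[-1,1]^d$. Coordinates are called *cells*, and vectors are padded with zeros. The letter $C$ and the notation $O(\cdot)$ refer to absolute constants, which may change between occurrences.

**Poincaré Disc Model.** In curvature $-c<0$, put $\exp_0^c(v)=\tanh(\sqrt c|v|)\,v/(\sqrt c|v|)$, with inverse $\log_0^c$, and
$$u\oplus_cp=\frac{(1+2c\langle u,p\rangle+c|p|^2)u+(1-c|u|^2)p}{1+2c\langle u,p\rangle+c^2|u|^2|p|^2}.$$

**The eHDCNN.** We express the input, hidden states and output of [1, Definition 5] in the coordinates $\log_0^c$. The network becomes
$$v_0=v,\qquad \xi_k=w_k*v_{k-1},\qquad v_k=\Psi_c(\xi_k,b_k),\qquad F(v)=\langle a,v_L\rangle,$$
$$\Psi_c(\xi,b)=\log_0^c\sigma\big(\exp_0^c\xi\oplus_c\exp_0^cb\big).$$
The parameters $w_k\in\mathbb R^{s+1}$, $b_k\in\mathbb R^{d+ks}$ and $a\in\mathbb R^{d+Ls}$ are arbitrary. Let $\mathcal H_{L,s}$ be the resulting class of functions $F$.

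Since $\Psi_c(\xi,b)=c^{-1/2}\Psi_1(\sqrt c\,\xi,\sqrt c\,b)$, this class is the same for all $c>0$. We take $c=1$ and omit it. The class is invariant under rescaling the input or the output. It grows with $L$, because a layer with identity filter and zero bias fixes nonnegative states.

**Barron Class.** For compact $\Omega\subset\mathbb R^d$, let $\mathcal B(\Omega)$ be the closed convex hull in $C(\Omega)$ of the functions $\pm\sigma(\psi)$, where $\psi$ is affine and $|\psi|\le1$ on $\Omega$.

**Precision Budget.** With $R_k=\max_{v\in Q_d}|\xi_k(v)|$, define
$$\kappa=\log(1+|a|)+\sum_{k=1}^L\big(\log(1+\|w_k\|_1)+|b_k|+R_k\big).$$
The logarithms measure amplification, as in [5]. The other terms measure the number of digits needed to distinguish the biases and features from the boundary of the disc [23]. Let $\mathcal H_{L,s}(K)$ consist of the functions realized with $\kappa\le K$.

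## V. Proposed Method

We build networks in a piecewise linear model and then transfer them to the disc.

**Definition 1 (Flat Program).** A flat program is a sequence of steps of the two types
$$\text{(C)}\quad z\mapsto\sigma(w*z+b),\qquad\qquad\text{(M)}\quad z\mapsto\sigma(z-\langle g,z\rangle g+b),$$
followed by a linear read-out. The first step has type (C). The vector $g$ has nonnegative entries and $|g|\le1/2$. In step $t$, the vectors $b$ and $g$ are supported on the first $d+ts$ cells.

An (M) step disturbs the cells it reads, and a (C) step applies the same filter to every cell. We make the unwanted effects small by storing different cells at different scales.

**Definition 2 (Levels and Values).** Fix $0<\delta<1$ and give cell $i$ an integer *level* $\ell_i\ge0$. Its *value* $y_i$ is defined by $z_i=\delta^{\ell_i}y_i$. A cell is *empty* if it is zero for every input in the domain. A step *clears* a cell by giving it a bias negative enough to make it empty. The level of an empty cell may be changed freely.

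**Remark 3.** Two (M) steps will compute one ReLU unit of the entire state, which gives the uniform bounds. For the $L^2$ bound we first round the input. Then $J$ integer linear forms fit into one real number, and $J$ such numbers can be decoded in parallel by convolution. This evaluates $J^2$ units in depth $O(J\log J)$.

## VI. Theoretical Analyses

A *ReLU network with $U$ units* below has an arbitrary acyclic graph. Its output is an affine function of the inputs and all the units.

**Theorem 4.** *Let $s\ge1$.*

*(i) On every compact subset of $\mathbb R^d$, every ReLU network with $U$ units is a uniform limit of functions in $\mathcal H_{4U+1,s}$.*

*(ii) Let $d\ge2U+Ls$ and $\phi_U(v)=\frac1{2U}\sum_{i=1}^U\sigma(v_i-v_{d-U+i})$. Every $F\in\mathcal H_{L,s}$ satisfies*
$$\|\phi_U-F\|_{C(Q_d)}\ge\frac14\Big(1-\frac{6L}U\Big).$$

**Theorem 5.** *For $s\ge1$, put $E=\sup_{f\in\mathcal B(B_d)}\inf_{F\in\mathcal H_{L,s}}\|f-F\|_{C(B_d)}$. Then*
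$$E\le\frac{16}{\sqrt L}\quad\text{for all }d,\qquad\qquad E\ge\frac1{26\sqrt L}\quad\text{for }d\ge(36+s)L.$$

On the cube, Theorem 4(ii) with $U=12L$ leaves a uniform error of $1/8$, although $\phi_U\in\mathcal B(Q_d)$. The $L^2$ error behaves very differently.

**Theorem 6.** *Let $s,L\ge2$ and $K_{L,d}=C_0(L\log L+\log d)\log L$, with $C_0$ a sufficiently large absolute constant.*

*(i) For every $d$, every probability measure $\mu$ on $Q_d$ and every $f\in\mathcal B(Q_d)$, some $F\in\mathcal H_{L,s}(K_{L,d})$ satisfies*
$$\|f-F\|_{L^2(\mu)}\le C\,\frac{\log^2L}{L}.$$

*(ii) Let $K\ge L$ and $d\ge CLK+Ls$, and let $\mu$ be uniform on $\{\pm1\}^d$. Some $f\in\mathcal B(Q_d)$ satisfies*
$$\inf_{F\in\mathcal H_{L,s}(K)}\|f-F\|_{L^2(\mu)}\ge\frac1{C\sqrt{LK}}.$$

For fixed $s$, large $L$ and $L^3\le d\le e^L$, the worst-case error of $\mathcal H_{L,s}(K_{L,d})$ thus lies between $1/(CL\log L)$ and $C\log^2L/L$.

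Now let $D$ consist of $m$ independent observations from a distribution $\rho$, written in tangent coordinates. Let $\mathcal E$ and $\mathcal E_D$ be the population and empirical squared risks, $f_\rho$ the regression function, and $\pi_1$ the truncation to $[-1,1]$.

**Theorem 7.** *Suppose that $\rho$ is supported on $Q_d\times[-1,1]$, that $f_\rho\in\mathcal B(Q_d)$, and that $d<m$ and $2\le s<m$. Put $L=\lceil\min\{(m/d)^{1/4},(m/s)^{1/5}\}\rceil$, and let $f_D$ minimize $\mathcal E_D$ over $\mathcal H_{L,s}(K_{L,d})$. Then*
$$\mathbb E\,\mathcal E(\pi_1f_D)-\mathcal E(f_\rho)\le C\log^4m\,\Big(\sqrt{d/m}+(s/m)^{2/5}\Big).$$

**Remark 8.** The depth conditions of [1], [2] force $L=o(m^{1/3})$. Fix $s$ and let $d\ge m^{1/3}$. By Section II, every estimator given by a truncated Euclidean network of such depth eventually has worst-case excess risk at least $1/64$ on this class. The estimator of Theorem 7 has depth $O(m^{1/5})$ and remains consistent for $d=o(m/\log^8m)$.

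**Remark 9.** The proof of [1, Lemma 19] treats the Möbius bias as ordinary addition in tangent coordinates, and Section II shows that the two differ. Theorem 4(i), with the classical density of ReLU networks, proves the intended statement for every $s\ge1$.

The upper bounds rest on three lemmas.

**Lemma 10.** *Let a flat program have $T$ steps. Suppose its filters satisfy $\|w\|_1\le\Lambda$, and its inputs, biases and read-out have norm at most $H$, where $\Lambda,H\ge2$. For every $0<\eta<1$, it is uniformly within $\eta$ of an eHDCNN with one layer per (C) step and two layers per (M) step. When the domain is $Q_d$, this network has $\kappa\le C(T\log\Lambda+\log(H/\eta))$.*

**Lemma 11.** *Let $r$ be an empty cell and $\beta\in\mathbb R$. Let $u\ge0$ be supported on cells of level below $\ell_r$, with $16\delta|u|\le1$. One (M) step gives cell $r$ the value $\sigma(\beta-\langle u,y\rangle)$ and changes the other values by at most $16\delta^2|u|^2|y|$ in norm.*

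Weights $u=u^+-u^-$ of both signs take two such steps. Whenever $\langle u^+,y\rangle\le M$,
$$t=\sigma(M-\langle u^+,y\rangle)\quad\Longrightarrow\quad\sigma(\beta+M-t-\langle u^-,y\rangle)=\sigma(\beta+\langle u,y\rangle).\tag{1}$$

**Lemma 12.** *Let $\varphi$ be computed by $T$ layers $y\mapsto\sigma(Ay+\beta)$ of width at most $5$, with one nonnegative input and one output. Suppose that the weights, the biases, the inputs under consideration and their activations are bounded by $\Lambda\ge2$. Put $G=25T$.*

*There are $G$ steps of type (C), with filters $(1,w_1,w_2)$, that turn $y$ in cell $o$ into $\varphi(y)$ in cell $o+G$, the other cells being empty before and after. They occupy only the lane $\{o,\dots,o+G\}$. Their filter entries and non-clearing biases are bounded by $\Lambda^C$. Copies started $100$ cells apart can run simultaneously.*

The lower bounds rest on three more. A *rectangle* is a product set $A\times B$.

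**Lemma 13.** *Let $F\in\mathcal H_{L,s}$ and $d\ge2n+Ls$. Regard $F$ as a function of the first $n$ coordinates $x$ and the last $n$ coordinates $y$, with the rest fixed. There is a continuous map $\mathcal T:\mathbb R^{2n}\to\mathbb R^{6L}$ such that $\mathcal T(x,y)=\mathcal T(x',y')$ implies*
$$F(x,y)+F(x',y')=F(x,y')+F(x',y).$$

**Lemma 14.** *Let $K\ge L$.*

*(i) Two networks with $\kappa\le K$ whose parameter vectors are at distance $\eta$ differ by at most $e^{CK}\sqrt{sd}\,\eta$ on $Q_d$.*

*(ii) In Lemma 13, let $F\in\mathcal H_{L,s}(K)$ and let the fixed coordinates lie in $[-1,1]$. Then $\{\pm1\}^n\times\{\pm1\}^n$ has a partition into at most $2^{CL(K+\log n)}$ rectangles, on each of which $F$ is within $1/n$ of a constant.*

**Lemma 15.** *Let $X,Y$ be independent and uniform on $\{\pm1\}^n$. If $h$ is constant on each part of a partition into at most $2^{n/30}$ rectangles, then $\mathbb E(h(X,Y)-\langle X,Y\rangle)^2\ge n/20$.*

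## VII. Conclusion & Future Works

Negative curvature of any size removes the input dimension from the depth that an expansive convolutional network needs to reproduce a ReLU network. The resulting Barron rates are $L^{-1/2}$ uniformly on the ball and, up to logarithms, $L^{-1}$ in $L^2$ on the cube.

The uniform lower bounds hold for arbitrary parameters. The $L^2$ lower bound uses the precision budget, and removing that hypothesis remains open, as does closing the logarithmic gap. Our constructions use widely separated scales, and we make no claim that gradient training finds them.

## Appendix: Proofs

### Proof of Lemma 10

Möbius addition can be rewritten as
$$u\oplus p=\frac{(1-|u|^2)(u+p)+|u+p|^2u}{(1-|u|^2)(1-|p|^2)+|u+p|^2}.\tag{2}$$
For $|p|\le1/2$ and small $u,q$, the definition and (2) give, respectively,
$$u\oplus p=p+(1+|p|^2)u-2\langle p,u\rangle p+O(|u|^2),$$
$$(p+u)\oplus(-p+q)=\frac{u+q}{1-|p|^2}+O(|u|^2+|q|^2).$$
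Also, $\exp_0u$ and $\log_0u$ equal $u+O(|u|^3)$. The constants do not depend on the dimension, since only inner products occur.

Taking $p=0$ gives $\Psi(\xi,b)=\sigma(\xi+b)+O(|\xi|^2+|b|^2)$, which handles (C).

For (M), put $p=g/\sqrt{2-|g|^2}$, so that $2pp^{\mathsf T}/(1+|p|^2)=gg^{\mathsf T}$. Use two layers:

1. the scalar filter $(1-|p|^2)/(1+|p|^2)$, with bias $\log_0p$;
2. the identity filter, with bias $\log_0(-p+(1-|p|^2)b)$.

The incoming state $z$ and the vector $p$ are nonnegative, so by (2) the first ReLU changes nothing. By the expansions, the two layers output
$$\sigma(z-\langle g,z\rangle g+b)+O(|z|^2+|b|^2).$$

The flat states $z_t$ have norm at most $Z=(T+1)H\Lambda^T$. Multiply the first filter and all flat biases by $\varepsilon$, divide the read-out by $\varepsilon$, and replace each step as above. Let $e_t$ be the distance from the resulting state to $\varepsilon z_t$. While $e_{t-1}\le\varepsilon Z$ and $\varepsilon\Lambda Z$ is small,
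$$e_t\le\Lambda e_{t-1}+C(\varepsilon\Lambda Z)^2,\qquad\text{hence}\qquad e_t\le C\Lambda^{T+2}Z^2\varepsilon^2.$$
Take $\varepsilon=\eta/(C'H\Lambda^{T+2}Z^2)$ with $C'$ large. The induction closes, and the output error is at most $He_T/\varepsilon\le\eta$. All $|b_k|$ and $R_k$ are at most $1$, which gives the bound on $\kappa$. ∎

### Proof of Lemma 11

With $\mathbf e_i$ the coordinate vectors, take
$$g=\tfrac14\mathbf e_r+4\sum_iu_i\delta^{\ell_r-\ell_i}\mathbf e_i,\qquad b=\delta^{\ell_r}\beta\,\mathbf e_r.$$
Then $|g|\le1/2$ and $\langle g,z\rangle=4\delta^{\ell_r}\langle u,y\rangle$, so cell $r$ receives the stated value. Any other value $y_i\ge0$ becomes $\sigma(y_i-16u_i\delta^{2(\ell_r-\ell_i)}\langle u,y\rangle)$. ∎

### Proof of Lemma 12

Store the activations of layer $k$ from the base cell $o_k=o+25k$. For $0\le j\le4$, use cell $o_k+j$ when $k$ is even and cell $o_k+5j$ when $k$ is odd.

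Consider one layer, with source cells $p_j$ and target cells $q_i$. The differences $q_i-p_j$ are distinct and lie in $[1,50]$. Hence the filter with symbol
$$W(\zeta)=1+\sum_{i,j}A_{ij}\zeta^{q_i-p_j}$$
produces $(Ay)_i$ in cell $q_i$.

Factor $W$ into $25$ real polynomials of degree at most two with constant term $1$. The reciprocal roots of $W$ have modulus at most $1+\Lambda$ by Cauchy's bound. So each factor has coefficients of total modulus at most $(2+\Lambda)^2$.

Apply the factors in turn. Every partial convolution is supported on $I=[o_k,o_k+75)$ and is bounded by some $M\le\Lambda^C$. In the first $24$ steps, choose the bias so that the state is the partial convolution plus $M\mathbf 1_I$, and clear the cells outside $I$. The ReLU then changes nothing on $I$. In the last step, remove the convolved offset, add $\beta$, and clear all cells except the targets.

Information moves only to the right, so the cells beyond $o+G$ may be cleared throughout. Windows of $75$ cells that start $100$ cells apart do not interact in a step. ∎

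### Proof of Lemma 13

Put $p=\exp_0b$. Directly from the definitions,
$$\Psi(\xi,b)=\gamma\,\sigma(\alpha\xi+\beta p).\tag{3}$$
The scalars are determined, in order, by the three statistics
$$S_1=|\xi|^2,\qquad S_2=\langle\xi,p\rangle,\qquad S_3=|\sigma(\alpha\xi+\beta p)|^2.$$
Explicitly, with $\tau=\tanh(\sqrt{S_1})/\sqrt{S_1}$ and $\Delta=1+2\tau S_2+\tau^2S_1|p|^2$,
$$\alpha=\frac{\tau(1+2\tau S_2+|p|^2)}\Delta,\qquad\beta=\frac{1-\tau^2S_1}\Delta,\qquad\gamma=\frac{\tanh^{-1}\sqrt{S_3}}{\sqrt{S_3}}.\tag{4}$$
These expressions are extended continuously at zero.

Call a cell *left* if its index is at most $d-n$, and *right* otherwise. Each statistic is a left sum plus a right sum. Let $\mathcal T$ list these $6L$ sums in order of computation. It is continuous.

Once the scalars in (3) are given, cell $i$ of layer $k$ depends only on the input cells $i-ks,\dots,i$. For a left cell these contain no coordinate of $y$. For a right cell they contain no coordinate of $x$, since $d-n\ge n+Ls$.

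Thus each left entry of $\mathcal T$ is a function of $x$ and the earlier entries, and each right entry is a function of $y$ and the earlier entries. By induction along the list, $\mathcal T(x,y)=\mathcal T(x',y')$ forces the same list at $(x,y')$ and $(x',y)$. Splitting the read-out gives $F=A(x,\mathcal T)+B(y,\mathcal T)$, and the identity follows. ∎

### Proof of Lemma 14

Let $|\xi|\le R$ and $|b|\le r$. The map $\exp_0$ is $1$-Lipschitz. The Möbius denominator is at least $(1-\tanh r)^2\ge e^{-4r}$, and the Möbius sum has norm at most $\tanh(R+r)$. The ReLU increases neither norms nor distances, and $\log_0$ is $\cosh^2(R+r)$-Lipschitz on the ball of that radius. On this set, therefore,
$$|\Psi|\le R+r,\qquad\operatorname{Lip}\Psi\le e^{C(1+R+r)}.\tag{5}$$

(i) Use primes for the second network. Then
$$|\xi_k-\xi_k'|\le\|w_k\|_1|v_{k-1}-v_{k-1}'|+\sqrt{s+1}\,\max(\sqrt d,K)\,\eta.$$
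Apply (5) with $R=R_k+R_k'$ and $r=|b_k|+|b_k'|$, and iterate. The product of the factors $(1+\|w_k\|_1)e^{C(1+R+r)}$ is at most $e^{C'K}$. The read-out has norm at most $e^K$, and the claim follows.

(ii) Run the recursion (3)–(4), but round each left and right sum down to a multiple of $\eta$. Do the same with the two halves of the read-out. Denote this run by tildes. As in Lemma 13, the inputs giving any one list of $6L+2$ rounded numbers form a rectangle. The rounded output is constant on it.

Suppose that $|\tilde\xi_k|\le R_k+1$. The exact statistics of $\tilde\xi_k$ satisfy
$$\sqrt{S_1},\,|S_2|\le K+1,\qquad\Delta\ge e^{-4K},\qquad1-S_3\ge e^{-2K-2}.$$
The function $\tau$ has bounded derivative on $[0,\infty)$, and $\gamma'(S)\le1/(1-S)$. So for $\eta\le e^{-C'K}$, formulas (3) and (4) give $|\tilde v_k-\Psi(\tilde\xi_k,b_k)|\le e^{CK}\eta$. By (5),
$$|\tilde v_k-v_k|\le e^{C(1+R_k+|b_k|)}\|w_k\|_1|\tilde v_{k-1}-v_{k-1}|+e^{CK}\eta.$$
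Iterating, all errors are at most $e^{CK}\eta$.

Take $\eta=e^{-C''K}/n$ with $C''$ large. This maintains $|\tilde\xi_k|\le R_k+1$ and makes the output error at most $1/n$. Each rounded number takes at most $ne^{CK}$ values, which bounds the number of rectangles. ∎

### Proof of Lemma 15

Condition on a rectangle $A\times B$ of probability $\omega$. Then $X$ and $Y$ remain independent, with covariance matrices $\Sigma_A,\Sigma_B$ of trace at most $n$. Independence gives $\operatorname{Var}\langle X,Y\rangle\ge\operatorname{tr}(\Sigma_A\Sigma_B)$.

Add to $X$ an independent uniform point of $[-1,1]^n$. The sum is uniform on a set of volume $2^n\#A$ and has covariance $\Sigma_A+I/3$. Since the Gaussian maximizes entropy for a given covariance,
$$\det(\Sigma_A+I/3)^{1/n}\ge\frac8{\pi e}\big(2^{-n}\#A\big)^{2/n}.$$
The same holds for $B$. The arithmetic–geometric mean inequality now yields
$$\frac{\operatorname{tr}(\Sigma_A\Sigma_B)}n+\frac79\ge\frac1n\operatorname{tr}\big((\Sigma_A+I/3)(\Sigma_B+I/3)\big)\ge\Big(\frac8{\pi e}\Big)^2\omega^{2/n}.$$
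By convexity, the sum of $\omega^{1+2/n}$ over the rectangles is at least $2^{-1/15}$. The mean conditional variance is therefore at least $n(0.877\cdot0.954-7/9)>n/20$. ∎

### Proof of Theorem 4

(i) With one (C) step, add a constant that makes the inputs nonnegative, and put the value $1$ in cell $d+1$. Give these cells level $0$.

Compute the units in order, using (1) with $M$ large. The $j$-th of the $2U$ steps writes to cell $d+1+j$ at level $j$. By Lemma 11, as $\delta\to0$ all values converge uniformly to the intended ones. The network output is a linear function of these values. Lemma 10 converts the program to depth $4U+1$.

(ii) We may assume that $k=6L<U$. Let $V\subset\mathbb R^U$ consist of the values at $1,\dots,U$ of polynomials of degree at most $k$. It has dimension $k+1$, and its nonzero vectors have at most $k$ zero coordinates.

By compactness there is $\theta>0$ such that every unit vector $u\in V$ has at least $U-k$ coordinates of modulus at least $\theta$. Put $x(u)=\pi_1(u/\theta)$ coordinatewise. This map is odd and continuous, and $\|x(u)\|_1\ge U-k$.

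Apply Lemma 13 with $n=U$ and the middle coordinates zero. The Borsuk–Ulam theorem says that a continuous map $S^k\to\mathbb R^k$ identifies an antipodal pair. Applied to $u\mapsto\mathcal T(x(u),x(u))$, it gives $x=x(u)$ with
$$F(x,-x)+F(-x,x)-F(x,x)-F(-x,-x)=0.$$
The same combination for $\phi_U$ equals $\|x\|_1/U\ge1-6L/U$. One of the four errors is at least a quarter of this. ∎

### Proof of Theorem 5

For the upper bound we use the standard sampling argument, as in [4]. It suffices to treat a finite convex combination $f$ of functions $\pm\sigma(\langle u,v\rangle+t)$ with $|u|+|t|\le1$. Let $f_U$ be the average of $U$ independent samples from this combination, and let $r_j$ be independent random signs. Symmetrization and the contraction inequality [24, Theorem 4.12] each cost a factor $2$, so
$$\mathbb E\|f-f_U\|_{C(B_d)}\le\frac4U\,\mathbb E\sup_{v\in B_d}\Big|\sum_jr_j(\langle u_j,v\rangle+t_j)\Big|\le4\sqrt{2/U}.$$
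For $L\ge8$, apply Theorem 4(i) with $U=\lfloor(L-1)/4\rfloor\ge L/8$. For $L<8$, take $F=0$.

For the lower bound, take $U=18L$ and $f=\sqrt2\,\phi_U\in\mathcal B(B_d)$. The four points in the proof of Theorem 4(ii) have norm at most $\sqrt{2U}$, and $f(v/\sqrt{2U})=\phi_U(v)/\sqrt U$. Apply that proof to $\sqrt U\,F(v/\sqrt{2U})$. The error on $B_d$ is at least $1/(6\sqrt{18L})\ge1/(26\sqrt L)$. ∎

### Proof of Theorem 6(i)

Fix a large integer $J$. Put $N=J^2$ and $\nu=\lceil\log_2(2N^2+1)\rceil$.

**Step 1: Two narrow networks.** Let $0\le r<2^\nu$ have fractional part at most $1-N^{-3}$. Start with $q=0$. For $i=\nu-1,\dots,0$, compute
$$t=\sigma(N^3(r-2^i)+1)-\sigma(N^3(r-2^i))$$
and replace $(r,q)$ by $(r-2^it,\,q+2^it)$. Here $t$ is the indicator of $r\ge2^i$, so the procedure ends with the fractional and integer parts. This gives a network $\varphi_1$ for the integer part, of width $4$ and depth $O(\log J)$. Let $G=O(\log J)$ be the number that Lemma 12 assigns to it. We assume $J>G$.

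Next, let $n_1,\dots,n_J$ be integers in $[0,2^\nu)$, and put
$$P=\sum_{j=1}^Jn_j2^{-(\nu+1)j}.\tag{6}$$
Then $2^{\nu+1}P=n_1+P'$, where $P'<1/2$ encodes the remaining integers in the same way. Repeat the procedure above with one extra channel as an accumulator. This gives a network of width $5$ and depth $O(J\log J)$ computing
$$\varphi_2(P)=\sum_{j=1}^J\sigma(n_j-N^2).$$
In both networks the weights, the biases and the activations on these inputs are bounded by $J^C$.

**Step 2: Reduction to integers.** A convex combination of functions bounded by $1$ is within $N^{-1/2}$ in $L^2(\mu)$ of an average of $N$ of them, by independent sampling.

Approximate $f$ within $1/J$ by a finite convex combination and apply this fact. Apply it again to each resulting affine function, which lies in the convex hull of $\{\pm1,\pm v_1,\dots,\pm v_d\}$. We obtain signs $\epsilon_j$ and functions $\chi_{jk}$ from this set with
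$$\Big\|f-\frac1N\sum_{j=1}^N\epsilon_j\,\sigma\Big(\frac1N\sum_{k=1}^N\chi_{jk}\Big)\Big\|_{L^2(\mu)}\le\frac3J.\tag{7}$$

We need working space among the input cells. Divide the cells into blocks of length $J$. We will shift the input by some $h\in\{0,\dots,J-1\}$ and discard the last $G$ cells of each block. Each coordinate is discarded for exactly $G$ shifts. So for some $h$, at most $N^2G/J$ of the $\chi_{jk}$ involve discarded coordinates. Replacing them by zero changes the sum in (7) by at most $G/J$.

For $\theta\in[0,1)$, put $r_i=N(v_i+1)+\theta$ and $q_i=\lfloor r_i\rfloor\in\{0,\dots,2N\}$. Call $v$ *good* if $r_i$ has fractional part at most $1-N^{-3}$ for each of the at most $N^2$ coordinates that occur in (7). Averaging over $\theta$, we can fix it so that the other inputs have $\mu$-measure at most $1/N$.

In the remaining $\chi_{jk}$, replace $v_i$ by $q_i/N-1$. This costs at most $1/N$. Call the resulting terms $\tilde\chi_{jk}$, and put
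$$n_j=N^2+N\sum_k\tilde\chi_{jk}\in\{0,\dots,2N^2\},\qquad S=N^{-3}\sum_{j=1}^N\epsilon_j\,\sigma(n_j-N^2).$$
Each $n_j$ is affine in the retained $q_i$. Moreover $|S|\le1$ and $\|f-S\|_{L^2(\mu)}\le(G+4)/J$.

**Step 3: Rounding the input.** The first step of the program computes the $r_i$. Identity steps, $O(J\log J)$ in number, then make all the cells needed below available. Shift by $h$ using the filter $(0,1)$, and clear the last $G$ cells of each block.

We treat all blocks that meet the input simultaneously, in rounds $i=J-G,\dots,1$. At the start of round $i$:

- positions $1,\dots,i$ of each block hold unprocessed values at level $0$;
- positions $i+1,\dots,i+G$ are empty;
- later positions hold results at level $G$.

Give position $j$ the level $\ell_j=\min(G,\max(0,j-i))$. Run the steps of Lemma 12 for $\varphi_1$ on the lane $i,\dots,i+G$ of each block. In doing so, replace each filter $(1,w_1,w_2)$ by $(1,\delta w_1,\delta^2w_2)$ and multiply the lane biases by $\delta^{\ell_j}$. Use zero bias on the other positions, and clear the cells beyond the last block.

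In terms of values, cell $j$ receives from cell $j-t$, for $t=1,2$, the amount
$$\delta^{\,t+\ell_{j-t}-\ell_j}\,w_t\,y_{j-t}.$$
The level rises by one between consecutive cells of a lane and rises nowhere else. So the exponent is zero when both cells lie in the same lane, and at least one otherwise. Up to an error $\delta\|w\|_1|y|$, the step therefore runs the lane program on each lane and fixes the other positions.

The round puts its result in position $i+G$ and clears positions $i,\dots,i+G-1$, as the next round requires. All rounds together take at most $JG$ steps. If we omit the errors and $v$ is good, each required $q_i$ is now stored at level $G$.

**Step 4: Packing and unpacking.** Split the $N$ indices $j$ into at most $J+1$ groups, each with a common sign $\epsilon_j$ and at most $J$ members. Pad the groups with zeros. The number (6) of a group is a nonnegative affine function of the $q_i$, with coefficients of total modulus at most $J^C$.

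Use Lemma 11 and (1) to write these numbers into fresh cells $100$ apart, at level $G+2$. This takes $O(J)$ steps. Clear all other cells and give every cell level $G+2$. Then run $\varphi_2$ on all the numbers simultaneously by Lemma 12, in $O(J\log J)$ steps.

Let $S'$ be $N^{-3}$ times the signed sum of the results. Use (1) to write $t_1=\sigma(1+S')$. With one step each, write $t_2=\sigma(2-t_1)$ and the constant $1$. The output is $1-t_2$. Levels up to $G+5$ suffice.

**Step 5: Errors and budget.** Call the computation *ideal* when the errors of Lemma 11 and Step 3 are omitted. The constants $M$ in (1) need only work on good inputs, so they can be taken at most $J^C$. The ideal output equals $S$ on good inputs. It lies in $[-1,1]$ on all inputs, because the cell holding $t_1$ is nonnegative. Its $L^2(\mu)$ distance from $f$ is thus at most $(G+6)/J$.

There are $T=O(J\log J)$ steps, acting on $d+O(T)$ cells. For some $\Lambda=J^C$, each ideal step is $\Lambda$-Lipschitz and its non-clearing biases have entries bounded by $\Lambda$. Hence all ideal value vectors have norm at most $Y=\sqrt d\,\Lambda^{CT}$ on $Q_d$.

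Each actual step differs from the ideal one by at most $\delta\Lambda|y|$. The accumulated errors therefore satisfy
$$e_t\le\Lambda e_{t-1}+\delta\Lambda(Y+e_{t-1}).$$
They stay below $1/J$ if $\log(1/\delta)=C(T\log J+\log d)$ with $C$ large. The bias $-\Lambda(Y+1)$ is then sufficient for every clearing.

The flat biases have norm at most $d\Lambda^{CT}$, and the read-out has norm at most $2\delta^{-G-5}$. Lemma 10 with $\eta=1/J$ gives an eHDCNN of depth at most $2T$, with error at most $(G+8)/J$ and
$$\kappa\le C(T\log J+\log d)\log J.$$
Choose $J$ of order $L/\log L$ so that $2T\le L$. Padding with identity layers adds $O(L)$ to $\kappa$. For bounded $L$, take $F=0$. ∎

### Proof of Theorem 6(ii)

Put $n=\lceil C_1LK\rceil$. For a large absolute constant $C_1$, we have $n\ge36^2$, and the number of rectangles in Lemma 14(ii) is at most $2^{n/30}$. The hypothesis on $d$ gives $d\ge2n+Ls$.

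Take $f=\frac1{4n}\sum_{i=1}^n|x_i-y_i|$. It is the average of the $2n$ functions $\sigma(\pm(x_i-y_i)/2)$, so it belongs to $\mathcal B(Q_d)$. On sign vectors,
$$f=\frac14-\frac{\langle x,y\rangle}{4n}.$$
Condition on the middle coordinates. By Lemmas 14(ii) and 15, the conditional $L^2$ error is at least
$$\frac{\sqrt{n/20}}{4n}-\frac1n\ge\frac1{36\sqrt n}.$$
Averaging its square over the middle coordinates proves the claim. ∎

### Proof of Theorem 7

Put $K=K_{L,d}$, so that $L\le K\le CL\log^2m$. The parameter set is compact, has dimension $O(L(d+Ls))$, and lies in a ball of radius $e^{CK}$. By Lemma 14(i), the uniform covering number $\mathcal N$ of $\pi_1\mathcal H_{L,s}(K)$ at radius $1/(40m)$ satisfies
$$\log\mathcal N\le CL^2(d+Ls)\log^2m.$$

We use [25, Theorem 11.4] for functions and responses bounded by $1$. It states that for each $t>0$, with probability at least $1-14\mathcal Ne^{-tm/2568}$, every $g$ in the class satisfies
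$$\mathcal E(g)-\mathcal E(f_\rho)\le t+\frac1m+2\big(\mathcal E_D(g)-\mathcal E_D(f_\rho)\big).$$

Let $F$ approximate $f_\rho$ as in Theorem 6(i), with $\mu$ the input distribution. Then $\mathcal E_D(\pi_1f_D)\le\mathcal E_D(f_D)\le\mathcal E_D(F)$. Integrating the tail bound gives
$$\mathbb E\,\mathcal E(\pi_1f_D)-\mathcal E(f_\rho)\le C\Big(\frac{L^2(d+Ls)\log^2m}m+\frac{\log^4L}{L^2}\Big).$$
Substituting the stated $L$ completes the proof. ∎
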